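# Three Bits of State Retain Half of the Mean Predictability of Likelihood-Ratio-Ordered Markovian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance forecasts in communication networks are often based on a few bits describing a queue or a channel. We ask how much predictability such a report can guarantee when it is fixed before the performance metric and the lead time are known. Predictability is the total variation distance between the forecast and marginal distributions, averaged over the observation. We consider stationary finite-state systems whose transition and posterior distributions increase with the state in the likelihood ratio order. This class includes delay and blocking in the Geo/Geo/1/K queue. We prove that one bit, thresholded at the stationary median, retains at least one quarter of the predictability at every lead time. Eight equiprobable levels retain at least one half. In both cases, ties at the thresholds are broken at random. Both constants are optimal over the class: no four levels at fixed quantiles guarantee one half, and no fixed number of levels guarantees more. On a lazy random walk with $K$ states, retaining a fixed fraction between one half and one for all ordered metrics and lead times takes $\Theta(\log K)$ thresholds.

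## I. Introduction

Time-critical applications benefit from advance notice of changes in quality of service (QoS). The predictor that gives this notice is usually located away from the queue or radio link that causes the change. It therefore works with a short description of the state, such as a congestion mark or a quantized buffer report.

Mostafavi, Egger, Dán, and Gross [1] measure the value of an observation by the total variation (TV) distance between the resulting forecast and the marginal distribution of performance. They call this distance predictability. They evaluate it numerically for a queue whose states are merged into blocks of equal size, and suggest uneven aggregation as a topic for further work.

An aggregation could be optimized for one metric and one lead time. However, a report format serves many consumers. One needs the delay in the next slot, while another needs the blocking probability much later. Moreover, predictability tends to zero as the lead time grows, so a small absolute loss may still remove nearly all of it. This leads to the following question: *can one short report retain a fixed fraction of the predictability, for all metrics and all lead times at once?*

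We answer this question for stationary systems ordered by likelihood ratio, with predictability averaged over the observation. For these systems, our contributions are as follows:

- We show that the median bit guarantees exactly $1/4$ of the predictability, and that no other single quantile does as well.
- We show that $k$ equiprobable levels guarantee exactly $1/2$ for every $k\ge8$. No four levels at fixed quantiles reach this value. Thus three bits are necessary and sufficient for a threshold report to attain it.
- We bound the absolute loss of $k$ equiprobable levels by $2/k$, regardless of the number of states and performance values.
- We determine the cost of exceeding one half. On a lazy random walk with $K$ states, $\Theta(\log K)$ thresholds are necessary and sufficient to guarantee any fixed fraction in $(1/2,1)$. The lower bound holds even for thresholds tuned to the metric.
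- We verify the ordering assumption for the single-hop queueing and vehicular models of [1].

Section II reviews related work, and Section III defines the model. Section IV contains the analysis, Section V evaluates an example, and Section VI concludes.

## II. Related Works

The closest work is [1], from which we take the system model and the predictability measure. Its spectral bounds control predictability from above under perfect observation. They give no lower bound on what survives aggregation. For aggregated states, [1] raises an aggregated transition matrix to the power of the lead time. This is in general an approximation, since a function of a Markov chain need not be Markov [2]. We use the exact conditional distributions.

In information theory, quantizers are commonly designed to preserve mutual information. Kartowsky and Tal [3] bound the additive loss at a rate that depends on the alphabet size of the target. Bhatt et al. [4] study the retained fraction, and our worst-case formulation follows theirs in spirit. For a binary target with small mutual information $I$, they show that a constant fraction requires order $\log(1/I)$ levels in the worst case. They also note that one suitably chosen bit preserves the TV distance between two given distributions. These quantizers depend on the joint distribution. The reports in our positive results depend only on the stationary distribution of the state, and their guarantees do not weaken with the size of the target alphabet or as the dependence fades.

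Constant-factor guarantees for coarse information also appear in economics. McAfee [5] shows that, under hazard rate conditions, matching with two classes achieves half of the gain of perfect matching. That objective is an expected product of scalar types, whereas ours compares whole distributions.

Our ordering assumption is total positivity of order two [6]. Nelsen [7] interprets Kendall's tau as an average of the corresponding minors, and the inequality between TV distance and concordance in Lemma 2 is an elementary relative of his identity. Rockel [8] uses total positivity to compare Chatterjee's coefficient before and after equiprobable binning. To our knowledge, the sharp retained fractions below have not been determined before.

On the networking side, Deshpande et al. [9] implement congestion marking with several queue thresholds. They use it to correct the delay that a packet has already experienced, under a mean square error criterion.

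## III. System Model and Problem Formulation

### A. Notations

We write $\|\nu\|$ for half the $L^1$ norm of $\nu$, so that $\|p-q\|$ is the TV distance. Also, $x^+=\max(x,0)$. Table I lists the main symbols.

**Table I: Key Symbols**

| Symbol | Meaning |
|---|---|
| $X_n,\ Z_n,\ O_n$ | State, performance, and report in slot $n$ |
| $P,\ \pi$ | Transition matrix and stationary distribution |
| $r_y$ | Posterior distribution of performance in state $y$ |
| $L$ | Lead time |
| $m$ | Marginal distribution of performance |
| $I_j,\ w_j,\ Q_j$ | Cell of level $j$, its probability, and its forecast |
| $\bar D(L),\ \bar D_\phi(L)$ | Mean predictability from the state and from report $\phi$ |

### B. Ordered Markovian Systems

We consider one subsystem of the model in [1]. The state $X_n$ is a stationary, irreducible Markov chain on a finite interval of integers with at least two states. Given the state process, the integer-valued performance $Z_n$ has distribution $r_{X_n}$. The forecast from state $x$ is $\sum_yP^L(x,y)r_y$, and the marginal is $m=\sum_y\pi(y)r_y$.

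The likelihood ratio order $p\preceq q$ is defined by

$$p(z)q(z')\ge p(z')q(z)\qquad\text{for all }z<z'. \tag{1}$$

This condition is linear in each distribution, so it is preserved by taking mixtures on either side.

**Definition 1.** The system is *ordered* if $P(x,\cdot)\preceq P(x',\cdot)$ and $r_x\preceq r_{x'}$ whenever $x<x'$. A metric satisfying the second condition is an *ordered metric*.

### C. Threshold Reports

Let $\Pi(x)=\sum_{y\le x}\pi(y)$. Given $X_n=x$, draw the *rank* $U_n$ uniformly from $(\Pi(x-1),\Pi(x)]$ using independent randomness. This is the standard distributional transform [10]. The rank is uniform on $(0,1]$ and determines the state.

**Definition 2.** A *threshold report* $\phi$ with $k$ levels is a list of cuts $0=c_0<c_1<\dots<c_k=1$. It sends $O_n=j$ when $U_n\in I_j=(c_{j-1},c_j]$. We put $w_j=c_j-c_{j-1}$. The report with $c_j=j/k$ is denoted by $\phi_k$.

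Every aggregation into blocks of consecutive states is a threshold report. Randomization affects only the at most $k-1$ states that straddle a cut. Giving these states their own labels produces a deterministic report with at most $2k-1$ levels, from which $O_n$ can be simulated. All our lower bounds on predictability hold for that deterministic report as well.

### D. Mean Predictability and Guarantees

Fix $L\ge0$, and let $f_u$ be the forecast from the state of rank $u$. The forecast given $O_n=j$ is $Q_j=w_j^{-1}\int_{I_j}f_u\,du$. Since a report and a state take different values, we compare them by averaging the predictability of [1] over the observation.

**Definition 3.** The *mean predictabilities* from the state and from the report are

$$\bar D(L)=\int_0^1\|f_u-m\|\,du=\sum_jw_ja_j,\qquad \bar D_\phi(L)=\sum_jw_jb_j,$$

where

$$a_j=\frac1{w_j}\int_{I_j}\|f_u-m\|\,du,\qquad b_j=\|Q_j-m\|.$$

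The *guarantee* $\Gamma(\phi)$ is the infimum of $\bar D_\phi(L)/\bar D(L)$ over all ordered systems and lead times with $\bar D(L)>0$.

By convexity, $\bar D_\phi\le\bar D$, and adding cuts cannot decrease $\bar D_\phi$. Our problem is to determine how large $\Gamma(\phi)$ can be, and how many bits are needed to reach that value.

The definition uses only the latest report. Earlier reports can only help, so our lower bounds on predictability remain valid when they are available. An observation delay $d$ replaces $L$ by $L+d$, as in [1].

**Remark 1.** Some structural assumption is needed. Let $X_n$ be uniform on $\{0,1\}^M$, and let $Z_n$ consist of a uniform index and the corresponding coordinate of $X_n$. Then $\bar D(0)=1/2$. Any $k$-valued report has mutual information at most $(\ln k)/M$ with $Z_n$. By Pinsker's inequality, its mean predictability is at most $\sqrt{\ln k/(2M)}$. A similar product construction appears in [4].

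## IV. Predictability Analysis

We begin with two standard consequences of the ordering.

**Lemma 1.** *In an ordered system, $f_u\preceq f_v$ for all $u\le v$ and every lead time.*

*Proof:* Definition 1 says that all $2\times2$ minors of $P$ and of $(r_y(z))$ are nonnegative. By the Cauchy–Binet formula, products of such matrices have the same property. ∎

For the proofs of Theorems 1–3, we add independent Gaussian noise to the performance. The Gaussian kernel has nonnegative $2\times2$ minors, so Lemma 1 still holds. As the variance tends to zero, all TV distances converge to their original values, because rounding recovers the integer performance with probability tending to one. We may therefore assume that all forecasts are strictly positive continuous densities.

For such a density $p$, let $F_p$ be its distribution function and $\bar F_p=1-F_p$. Define the concordance

$$S(q,p)=\iint\operatorname{sgn}(z-z')\,q(z)p(z')\,dz\,dz'=\int q\,(2F_p-1).$$

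It is bilinear and antisymmetric.

**Lemma 2.** *Let $p\preceq q$, and put $T=\|p-q\|$ and $\sigma=p\bar F_q-q\bar F_p$. Then:*

1. *Every point with $p>q$ lies to the left of every point with $q>p$. Hence $F_p\ge F_q$ and $\max(F_p-F_q)=T$.*
2. *We have $\sigma\ge(p-q)^+$ and $\int\sigma=S(q,p)$. In particular, $T\le S(q,p)$.*
3. *We have $\sigma/p\ge T$ wherever $p>q$.*

*Proof:* Part 1 holds because $q/p$ is nondecreasing.

Integrating (1) over the larger argument gives $\sigma\ge0$. Integrating over the smaller argument gives $\sigma-(p-q)=qF_p-pF_q\ge0$. The identity $\int\sigma=S(q,p)$ follows from the definition of $S$.

For part 3, let $h=q(z)/p(z)<1$. Then $\sigma(z)/p(z)=\int_z^\infty(q-hp)$. On this range the integrand is at least $(q-p)^+$, whose entire mass $T$ lies to the right of $z$. ∎

### A. One-Bit Reports

**Theorem 1.** *In an ordered system, every threshold report with a cut $c\in(0,1)$ satisfies*

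$$\bar D_\phi(L)\ge\tfrac12\min(c,1-c)\,\bar D(L)\qquad\text{for all }L.$$

*In particular, $\bar D_{\phi_2}(L)\ge\bar D(L)/4$.*

*Proof:* We may discard the other cuts. Then $\bar D_\phi=2c(1-c)\|Q_2-Q_1\|$. Put $p=f_c$. By convexity, $\|p-m\|\le\int\|f_u-p\|\,du$. The triangle inequality and Lemma 2 now give

$$\bar D\le2\int_0^1\|f_u-p\|\,du\le2cS(p,Q_1)+2(1-c)S(Q_2,p).$$

Both concordances are nonnegative, and their sum is

$$\int(Q_2-Q_1)(2F_p-1)\le2\|Q_2-Q_1\|.$$

Thus $\bar D\le4\max(c,1-c)\|Q_2-Q_1\|$, which proves the claim. ∎

Consequently, aggregating an ordered system into two or more consecutive blocks never changes the decay rate of its mean predictability. The loss is a factor bounded uniformly in $L$.

### B. Absolute Loss of Aggregation

The first part of the next theorem is needed for the three-bit result. The second part shows how to retain almost everything by refining the tails.

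**Theorem 2.** *In an ordered system, the following hold for all $L$.*

1. *Every threshold report satisfies $\bar D(L)-\bar D_\phi(L)\le2\max_jw_j$.*
2. *Let $\epsilon>0$, let $\pi_*$ be the smaller stationary probability of the two end states, and put*
$$M=\left\lceil\frac{\log(1/(2\pi_*))}{\log(1+\epsilon)}\right\rceil .$$
*The report with cuts $\frac12(1+\epsilon)^{-i}$ and $1-\frac12(1+\epsilon)^{-i}$, for $0\le i\le M$, has $2M+2$ levels and satisfies $\bar D_\phi(L)\ge(1-4\epsilon)\bar D(L)$.*

*Proof: see Appendix A.*

### C. Three-Bit Reports

A factor of two cannot be proved separately in each cell. Forecasts within a cell may cancel, leaving $b_j=0<a_j$. We instead compare each cell with a neighbor, using the quantities $s_j=S(Q_j,m)$, which telescope.

**Lemma 3.** *In an ordered system, $|s_j|\le2b_j-b_j^2$. For $i<j$,*

$$a_j\le b_i+s_j-s_i+\tfrac43b_j^2, \tag{2}$$

$$a_j\le2b_j+b_i-s_i-\tfrac12b_i^2. \tag{3}$$

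*For $i>j$, the same inequalities hold with the signs of $s_i$ and $s_j$ reversed.*

*Proof: see Appendix B.*

We apply (2) to the interior cells and (3) to the two end cells.

**Theorem 3 (Three-Bit Guarantee).** *In an ordered system, for every $k\ge8$ and every lead time,*

$$\bar D_{\phi_k}(L)\ge\tfrac12\bar D(L).$$

*Proof:* Suppose that $E=\sum_ja_j-2\sum_jb_j>0$. Theorem 2 gives $\sum_j(a_j-b_j)\le2$, and therefore $\sum_jb_j<2$.

We first bound each interior $b_j$. Put $G_j=\|\sum_{i\le j}(Q_i-m)\|$. Since $\sum_i(Q_i-m)=0$, the number $G_j$ is at most both $\sum_{i\le j}b_i$ and $\sum_{i>j}b_i$. Hence

$$G_j\le1,\qquad G_{j-1}+G_j\le2-b_j. \tag{4}$$

For $2\le j\le k-1$, let $Q_{<j}$, $Q_{\ge j}$, and $Q_{>j}$ be the averages of the indicated forecasts. As $Q_{<j}\preceq Q_j\preceq Q_{\ge j}$, part 1 of Lemma 2 gives

$$\|Q_j-Q_{<j}\|\le\|Q_{\ge j}-Q_{<j}\|=\frac{kG_{j-1}}{(j-1)(k+1-j)}.$$

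Likewise, $\|Q_j-Q_{>j}\|\le kG_j/(j(k-j))$. Substituting these bounds into

$$k(Q_j-m)=(j-1)(Q_j-Q_{<j})+(k-j)(Q_j-Q_{>j})$$

yields $b_j\le G_{j-1}/l+G_j/j$, where $l=k+1-j$. By symmetry, assume $l\le j$. Then (4) gives $b_j\le(1/l-1/j)+(2-b_j)/j$, that is,

$$b_j\le\frac{k+1}{l(k+2-l)}.$$

For $k\ge8$, it follows that

$$b_2,\ b_{k-1}\le\frac{k+1}{2k}\le\frac9{16},\qquad b_j\le\frac{k+1}{3(k-1)}\le\frac37\quad(3\le j\le k-2). \tag{5}$$

Next, fix $i\in\{2,\dots,k-2\}$. In Lemma 3, compare each cell $j>i$ with cell $j-1$, and each cell $j\le i$ with cell $j+1$. Use (3) for cells $1$ and $k$, and (2) for the others. Summing gives

$$E\le b_i+b_{i+1}+s_{i+1}-s_i+\sum_{j=2}^{k-1}\left(\tfrac43b_j^2-b_j\right)-\tfrac12\left(b_2^2+b_{k-1}^2\right).$$

Average this inequality over the $k-3\ge5$ choices of $i$. The differences $s_{i+1}-s_i$ sum to $s_{k-1}-s_2$, which we bound using $|s_j|\le2b_j-b_j^2$. The average of the first four terms is therefore at most

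$$\frac15\sum_{j\in\{2,k-1\}}(3b_j-b_j^2)+\frac25\sum_{j=3}^{k-2}b_j.$$

We obtain

$$E\le\sum_{j\in\{2,k-1\}}b_j\left(\frac{19}{30}b_j-\frac25\right)+\sum_{j=3}^{k-2}b_j\left(\frac43b_j-\frac35\right).$$

Since $9/16<12/19$ and $3/7<9/20$, every term is nonpositive by (5). This contradicts $E>0$. ∎

**Remark 2.** Let $\bar H_\epsilon=\sup\{L:\bar D(L)\ge\epsilon\}$ be the mean version of the epsilon-predictable horizon of [1]. Define $\bar H^\phi_\epsilon$ in the same way from $\bar D_\phi$. In an ordered system, Theorem 3 gives $\bar H_{2\epsilon}\le\bar H^{\phi_8}_\epsilon\le\bar H_\epsilon$.

### D. Limits of State Aggregation

The next two theorems show that the constants and the number of bits cannot be improved.

**Theorem 4 (Exact Guarantees).** *Threshold reports satisfy the following.*

1. *A two-level report with cut $c$ has $\Gamma(\phi)\le c(1-c)$. Hence $\Gamma(\phi_2)=1/4$, and the median is the unique best single cut.*
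2. *Every report with at most four levels has $\Gamma(\phi)<1/2$.*
3. *Every report has $\Gamma(\phi)\le1/2$. Hence $\Gamma(\phi_k)=1/2$ for all $k\ge8$.*

*Proof: see Appendix C.*

The limit of one half already occurs for the lazy random walk of [1]. This walk on $\{1,\dots,K\}$ stays in place with a fixed probability, which we take in $[1/3,1)$. Otherwise it attempts a step in a uniformly chosen direction, and steps across the boundary are rejected. Its stationary distribution is uniform.

**Theorem 5 (Cost of Exceeding One Half).** *Fix $\theta\in(1/2,1)$, and consider the lazy random walk on $K$ states.*

1. *There are constants $C_\theta,K_\theta>0$ with the following property. Whenever $K/(L+1)\ge K_\theta$, there is an ordered metric with four values for which every threshold report with $\bar D_\phi(L)\ge\theta\bar D(L)$ has at least $C_\theta\log\frac K{L+1}$ levels.*
2. *Fix $k$ and $L$. For all sufficiently large $K$, every $k$-valued function of the state retains less than the fraction $\theta$ of $\bar D(L)$ for some ordered metric. This includes randomized functions and functions not given by thresholds.*

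*Proof: see Appendix C.*

Theorem 2 with $\pi_*=1/K$ gives one report with $O((1-\theta)^{-1}\log K)$ levels that retains the fraction $\theta$ for all ordered metrics and lead times. By part 1 at $L=0$, the order $\log K$ is exact.

### E. Geo/Geo/1/K Queue and Random Walk Models

**Proposition 1.** *The following systems of [1] are ordered:*

1. *the Geo/Geo/1/K queue with any buffer size and any arrival and service probabilities $\alpha,\mu\in(0,1)$, with delay or blocking as the metric;*
2. *the lazy random walk of channel quality with holding probability at least $1/3$, with the fitted negative binomial throughput as the metric.*

*Proof:* In a nonnegative tridiagonal matrix, the only $2\times2$ minors that can be negative are those with rows and columns $\{i,i+1\}$. Write $\bar\alpha=1-\alpha$ and $\bar\mu=1-\mu$. For the queue, the off-diagonal product is $\alpha\bar\mu\mu\bar\alpha$, while each diagonal entry is at least $\alpha\mu+\bar\alpha\bar\mu\ge2\sqrt{\alpha\mu\bar\alpha\bar\mu}$. For the walk, each diagonal entry is at least each off-diagonal entry. Thus both transition matrices are ordered.

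The blocking indicator $\mathbf 1\{X_n=K\}$ is a nondecreasing function of the state, so it is an ordered metric. The delay in state $y$ is a sum of $y+1$ geometric service times. For $z\ge y+1$, the ratio $r_{y+1}(z)/r_y(z)$ is a positive multiple of $z-y-1$, which increases in $z$.

The throughput distribution has successive ratios

$$\frac{r_y(z+1)}{r_y(z)}=\frac{(z+\kappa_y)(1-q_y)}{z+1},$$

where $\kappa_y=0.105y+0.104$ and $q_y=0.135-0.006y$ for $1\le y\le15$. These ratios increase in $y$, which gives (1). ∎

## V. Numerical Results

Consider the default queue of [1], with $\mu=0.5$, utilization $0.85$, and $K=128$. Its stationary probabilities are proportional to $\beta^x$, where $\beta=17/23$.

**Table II: Stationary Distribution Function**

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\Pi(x)$ | 0.261 | 0.454 | 0.596 | 0.702 | 0.779 | 0.837 | 0.879 |

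Since $\Pi(6)>7/8$, the report $\phi_8$ can be simulated from $\min(X_n,7)$. By Theorem 3, this deterministic three-bit counter retains at least half of the mean predictability of both delay and blocking, at every lead time. This holds even though blocking occurs at queue length 128, far above the range of the counter.

For comparison, spend the same three bits on blocks of 16 states, with state 128 added to the last block. The states outside the first block have total probability $\delta\le\beta^{16}<0.008$. The first block has $b_1\le\delta$, and the other blocks together contribute at most $\delta$. Hence $\bar D_\phi(L)<0.016$ for every $L$.

For delay, $\Pr(Z_n\le2\mid X_n=0)=3/4$, whereas $\Pr(Z_n\le2)=\frac34\pi(0)+\frac14\pi(1)<0.244$. This event alone gives

$$\bar D(0)\ge2\pi(0)\,(0.75-0.244)>0.26.$$

At lead time zero, even aggregation therefore retains less than 7% of the mean delay predictability. The counter retains at least 50% with the same overhead.

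## VI. Conclusions

We determined the fraction of mean predictability that a fixed state report can guarantee in an ordered Markovian system. The median bit guarantees one quarter, and three bits at the stationary octiles guarantee one half. Two bits at fixed quantiles do not reach one half, and no fixed number of bits exceeds it. The optimal reports require only the stationary distribution of the state.

These are worst-case values, and a particular metric may retain much more. We have not determined whether five, six, or seven levels already guarantee one half. Multi-hop systems with one report per hop also remain open, since their joint states are not totally ordered.

## Appendix A: Proof of Theorem 2

For a positive density $p$, define

$$\xi_p=\frac{m\bar F_p}{p},\qquad\eta_p=\frac{mF_p}{p},\qquad v_p=\min(\xi_p,1)-\min(\eta_p,1),\qquad V(p)=\int m\,v_p.$$

The two inequalities in the proof of part 2 of Lemma 2 show that $\xi_p$ is nondecreasing and $\eta_p$ is nonincreasing along $\preceq$, at every $z$. Thus $W(u)=V(f_u)$ is a nondecreasing step function with values in $[-1,1]$. We claim that

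$$a_j-b_j\le\max_{I_j}W-\min_{I_j}W. \tag{6}$$

Fix $z$. Let $A$ and $B$ be the averages of $(m-f_u)^+$ and $(f_u-m)^+$ over $u\in I_j$, evaluated at $z$. Since $A-B=m-Q_j$, we have

$$a_j-b_j=\int\left[A-(A-B)^+\right]dz=\int\min(A,B)\,dz.$$

Suppose that $\min(A,B)>0$ at $z$. Among the forecasts in the cell, choose $q$ with the largest value at $z$, and choose any $p$ with $p<m$ at $z$. Then $q>m$ at $z$. If $\lambda$ is the fraction of the cell on which $f_u<m$, then $A\le\lambda m$ and $B\le(1-\lambda)(q-m)$. Therefore,

$$\min(A,B)\le\left(1-\frac mq\right)A+\frac mqB\le m\left(1-\frac mq\right).$$

Note that $\xi_p+\eta_p>1$ and $\xi_q+\eta_q=m/q<1$. If $p\preceq q$, then $\eta_p>1-\xi_p\ge1-\xi_q$, so

$$v_q-v_p\ge\min(\eta_p,1)-\eta_q\ge1-m/q.$$

If $q\preceq p$, then $\xi_p>1-\eta_q$, and similarly $v_p-v_q\ge1-m/q$. In both cases, $\min(A,B)$ is at most $m$ times the increase of $v$ from the first forecast of the cell to the last. Integrating over $z$ proves (6).

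The right-hand sides of (6) sum to at most 2. This proves part 1.

For part 2, we first show that $|V(p)|\le4\|p-m\|$. Put $t=\min(\xi_p,1)$. Where $m\le p$,

$$mt-p\bar F_p=\bar F_p\,\frac{m^2-p^2}{p}\in[-2(p-m),\,0].$$

Where $m>p$, the inequality $\bar F_p\ge tp/m$ gives

$$0\le mt-p\bar F_p\le t\left(m-\frac{p^2}m\right)\le2(m-p).$$

Since $\int p\bar F_p=1/2$, the integral $\int m\min(\xi_p,1)$ is within $2\|p-m\|$ of $1/2$. The same argument applies to $\eta_p$, and the bound on $V$ follows.

Each of the two end cells of the report lies within the rank interval of one state, so it has no loss. Every other cell satisfies $w_j\le\epsilon\min(u,1-u)$ for all $u\in I_j$. By (6) and integration by parts,

$$\bar D-\bar D_\phi\le\epsilon\int_0^1\min(u,1-u)\,dW(u)=\epsilon\int_0^1\operatorname{sgn}\left(u-\tfrac12\right)W(u)\,du\le4\epsilon\bar D.\qquad∎$$

## Appendix B: Proof of Lemma 3

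If $0\le e\le p$, then $F_p(z)\ge\int_{-\infty}^ze$ and $\bar F_p(z)\ge\int_z^\infty e$. Hence

$$2\int eF_p\ge\left(\int e\right)^2,\qquad2\int e\bar F_p\ge\left(\int e\right)^2. \tag{7}$$

Also, separating the positive and negative parts of $q-m$ shows that, for any densities $p$ and $q$,

$$\int(q-m)(2F_p-1)\le2\|q-m\|-2\int(q-m)^+\bar F_p. \tag{8}$$

For $p=q=Q_j$, the left side of (8) is $s_j$. Thus (7) gives $s_j\le2b_j-b_j^2$. Reflecting $z$ reverses the order and the sign of $S$. This gives the same bound for $-s_j$, and reduces the case $i>j$ of the lemma to the case $i<j$.

Now let $i<j$, $p=Q_i$, and $q=Q_j$. Define $T$ and $\sigma$ as in Lemma 2. For any density $f$, we have pointwise

$$(m-f)^+\le(m-p)^++\frac{\min(p,m)}p\,(p-f)^+.$$

Indeed, for $m\ge p$ this is the triangle inequality, and for $m<p$ it follows from $f\ge mf/p$.

Apply this to $f=f_u$ with $u\in I_j$. By Lemma 2, $(p-f_u)^+\le p\bar F_{f_u}-f_u\bar F_p$. The right side is linear in $f_u$, and its average over the cell is $\sigma$. Averaging over $u$ and integrating over $z$ gives

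$$a_j\le b_i+S(q,p)-R,\qquad\text{where }R=\int\frac\sigma p\,(p-m)^+. \tag{9}$$

Introduce

$$e_1=(\min(p,q)-m)^+,\qquad e_2=(p-\max(q,m))^+,\qquad e_3=(\min(p,m)-q)^+,$$

with integrals $y_1,y_2,y_3$. Then $e_1+e_2=(p-m)^+$ and $e_2+e_3=(p-q)^+$. Consequently, $y_1+y_2=b_i$ and $y_2+y_3=T$.

*Inequality (3).* We have $S(q,p)=\int(q-m)(2F_p-1)-s_i$. Since $e_1\le(q-m)^+$ and $e_1\le p$, inequalities (7) and (8) give

$$S(q,p)\le2b_j-s_i-y_1^2.$$

Since $\sigma\ge e_2$, the Cauchy–Schwarz inequality gives $R\ge\int e_2^2/p\ge y_2^2$. Substituting into (9) and using $y_1^2+y_2^2\ge b_i^2/2$ proves (3).

*Inequality (2).* Put $\Delta=F_p-F_q$, so that $0\le\Delta\le T$. We have $S(q,p)=2\int q\Delta$ and $s_j-s_i=2\int m\Delta$. Since $e_3\le(m-q)^+$,

$$S(q,p)-(s_j-s_i)=2\int(q-m)\Delta\le2Tb_j-2\int e_3\Delta.$$

Wherever $e_3>0$, we have $p>q$. At such a point, part 1 of Lemma 2 gives $\Delta(z)=\int_{-\infty}^z(p-q)^+\ge\int_{-\infty}^ze_3$. Hence $2\int e_3\Delta\ge y_3^2$. Part 3 of the same lemma gives $R\ge Ty_2$. By (9),

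$$a_j-b_i-(s_j-s_i)\le2Tb_j-(T-y_2)^2-Ty_2\le2Tb_j-\tfrac34T^2\le\tfrac43b_j^2.\qquad∎$$

## Appendix C: Proofs of Theorems 4 and 5

### A. A Family of Ordered Metrics

Let $g=(g_1,g_2,g_3)$ consist of three nondecreasing functions of the state, each with stationary mean zero. We also regard functions of the state as step functions of the rank. Choose $C>\max(|g_1|,|g_2|)$ over all states. For $t>0$, let the posterior on four values be proportional to

$$\left(t(C-g_1),\ \ 1,\ \ e^{tg_3},\ \ t(C+g_2)e^{tg_3}\right).$$

The ratio of each entry to the preceding one is nondecreasing in the state, so the metric is ordered. After normalization,

$$r-m=\frac t2\left(-g_1,\ \frac{g_1-g_2-g_3}2,\ \frac{g_1-g_2+g_3}2,\ g_2\right)+O(t^2)$$

uniformly over the finitely many states. Define the norm

$$N(v)=|v_1|+|v_2|+\max(|v_1-v_2|,\,|v_3|).$$

Provided that $P^Lg\ne0$, it follows that

$$\lim_{t\to0}\frac{\bar D_\phi(L)}{\bar D(L)}=\frac{\sum_jN\left(\mathbb E\left[(P^Lg)(X_n)\mathbf 1\{O_n=j\}\right]\right)}{\int_0^1N(P^Lg)\,du}. \tag{10}$$

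For a fixed chain and a fixed $g$, the convergence is uniform over all reports, including those not given by thresholds.

### B. Reports with Two and Four Levels

Take $L=0$. Any finite collection of step functions can be realized by choosing $\pi$ to match their steps and setting every row of $P$ equal to $\pi$. This chain is ordered.

A *spike* is a function $\mathbf 1_A/|A|$, where $A$ is a short interval at an end of $(0,1]$. We write $\delta_0$ and $\delta_1$ for spikes at the left and right ends. Adding $v$ times a spike to a bounded function $g$ increases $\int N(g)$ by $N(v)+o(1)$ as $|A|\to0$. We choose the widths successively, with a new width for each occurrence of a spike. Their contributions to the denominator of (10) then add, up to an arbitrarily small error.

*Two levels.* For the cut $c$, take

$$g=\big(c(1-\delta_0),\ (1-c)(\delta_1-1),\ 0\big).$$

The constant part contributes 2 to the denominator, and the spikes contribute $2c+2(1-c)=2$. The two cell integrals are $\mp c(1-c)(1,1,0)$, so the numerator is $4c(1-c)$. Thus $\Gamma(\phi)\le c(1-c)$. Together with Theorem 1, this proves part 1 of Theorem 4.

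*Four levels.* By adding cuts, assume that there are exactly four cells. By reversing the orders of both state and performance, assume that $w_3\ge w_2$. Choose $J\ge4$ with $B=w_4J\ge1$. Let $h$ equal $-1$ before the last fraction $1/(J+1)$ of $I_3$, and $J$ from there on. Its cell integrals are $-w_1,-w_2,0,B$. Set

$$g_1=\left(B-\frac{w_2}2\right)(\delta_1-\delta_0),\qquad g_2=h-(B-w_1-w_2)\delta_0,\qquad g_3=\frac{w_2}2(\delta_1-\delta_0).$$

These functions are nondecreasing and have mean zero. The four cell integrals of $g$ are

$$-\left(B-\tfrac{w_2}2,\ B-w_2,\ \tfrac{w_2}2\right),\qquad(0,-w_2,0),\qquad(0,0,0),\qquad\left(B-\tfrac{w_2}2,\ B,\ \tfrac{w_2}2\right).$$

Their norms are $2B-w_2$, $2w_2$, $0$, and $2B$, so the numerator of (10) is $4B+w_2$. The denominator tends to

$$2\int|h|+2(B-w_1-w_2)+4\left(B-\tfrac{w_2}2\right)+w_2=8B-w_2+\frac{4J}{J+1}w_3.$$

This exceeds twice the numerator by $\frac{4J}{J+1}w_3-3w_2>0$. This proves part 2 of Theorem 4.

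### C. The Limit of One Half

Consider the lazy random walk. Fix an integer $\Lambda\ge2$ and put $\ell_i=(L+1)\Lambda^i$. For $\ell_i\le K/2$, define

$$h_i(x)=\frac K{\ell_i}\left(\mathbf 1\{x>K-\ell_i\}-\mathbf 1\{x\le\ell_i\}\right).$$

This function is nondecreasing, has mean zero, and satisfies $\int|h_i|=2$. The walk moves at most $L$ positions in $L$ steps. Therefore $P^L$ changes each indicator on at most $2L$ states, and

$$\int|P^Lh_i-h_i|\le\frac{4L}{\ell_i}\le4\Lambda^{-i}. \tag{11}$$

*Threshold reports.* Let $M$ be the largest integer with $\ell_{2M-1}\le K/2$. Among $h_0,\dots,h_{2M-1}$, let $g_1$ be the sum of those with even index and $g_2$ the sum of those with odd index. Put $g_3=0$. Then $\int|g_1|=\int|g_2|=2M$.

Set $\ell_{-1}=0$. On the states $\ell_{i-1}<x\le\ell_i$, the alternating sum $|g_1-g_2|$ is at least $(1-1/\Lambda)K/\ell_i$. These states have probability at least $(1-1/\Lambda)\ell_i/K$. The other tail is symmetric, so

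$$\int N(g)\ge4M+4M(1-1/\Lambda)^2\ge8M(1-1/\Lambda).$$

On the other hand,

$$\int_0^u(g_2-g_1)=\sum_{i=0}^{2M-1}(-1)^i\min\left(1,\frac{K\min(u,1-u)}{\ell_i}\right)\in[0,1],$$

because the absolute values of the terms are nonincreasing and at most one. Thus $|\int_I(g_1-g_2)|\le1$ for every interval $I$. Every threshold report with $k$ levels consequently satisfies $\sum_jN(\int_{I_j}g)\le4M+k$.

By (11), $\int N(P^Lg-g)\le2\sum_i4\Lambda^{-i}\le16$. For large $M$, the right side of (10) is therefore at most

$$\frac{4M+k+16}{8M(1-1/\Lambda)-16}.$$

Choose $\theta'\in(1/2,\theta)$, and then $\Lambda$ with $\theta'(1-1/\Lambda)>1/2$. By uniform convergence in (10), there is one $t>0$ such that every threshold report retaining the fraction $\theta$ satisfies

$$k\ge\left(8\theta'(1-1/\Lambda)-4\right)M-32.$$

The coefficient of $M$ is positive, and $M=\frac12\log_\Lambda\frac K{L+1}+O(1)$. This proves part 1 of Theorem 5.

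Letting $K\to\infty$ with the report fixed gives $\Gamma(\phi)\le\theta$ for every $\theta>1/2$. Together with Theorem 3, this proves part 3 of Theorem 4.

*Arbitrary reports.* For a report with $k$ values and $i\ge1$, let $v^{(i)}\in\mathbb R^k$ have coordinates $\mathbb E[(P^Lh_i)(X_n)\mathbf 1\{O_n=j\}]$. These vectors lie in the $\ell^1$ ball of radius 2, and their number grows without bound with $K$. By compactness, for all sufficiently large $K$ and every report, two of them, with indices $i<i'$, are within $\ell^1$ distance $1/\Lambda$.

Take $g=(h_i,h_{i'},0)$. The numerator of (10) is at most $4+1/\Lambda$. Since $\int|h_i-h_{i'}|\ge4(1-1/\Lambda)$, inequality (11) shows that the denominator is at least $8-16/\Lambda$. For large $\Lambda$, the ratio is below $\theta$. This proves part 2 of Theorem 5. ∎

## References

[1] S. Mostafavi, S. Egger, G. Dán, and J. Gross, "Predictability of performance in communication networks under Markovian dynamics," arXiv:2408.13196, 2024.

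[2] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Van Nostrand, 1960.

[3] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Transactions on Information Theory*, vol. 65, 2019.

[4] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Transactions on Information Theory*, vol. 67, 2021; arXiv:1812.03031.

[5] R. P. McAfee, "Coarse matching," *Econometrica*, vol. 70, 2002.

[6] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[7] R. B. Nelsen, "On measures of association as measures of positive dependence," *Statistics & Probability Letters*, vol. 14, 1992.

[8] M. Rockel, "Measures of association for approximating copulas," arXiv:2505.08045, 2025.

[9] Y. Deshpande, Q. Vogel, L. Becker, K. Aykurt, and W. Kellerer, "Improving network clock synchronization by marking congestion," arXiv:2604.12961, 2026.

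[10] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *Journal of Statistical Planning and Inference*, vol. 139, 2009.
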